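# Sharp welfare bounds and multiple equilibria in the single-item continuous double auction game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruijgrok (2012) introduced a continuous double auction for one item with a continuum of traders. For linear supply and demand, he showed that there is at most one Bayesian Nash equilibrium in differentiable, strictly increasing strategies, and that it gives the same total expected profit as competitive behaviour. This paper allows arbitrary strictly monotone, continuously differentiable supply and demand functions, and considers all pure equilibria in which the lowest ask is below the highest bid. Every such equilibrium yields more than one third of the competitive profit. The constant one third cannot be improved, even if the best equilibrium of each market is selected. There is no upper bound on the ratio. Finally, arbitrarily $C^1$-close to the uniform linear market there are markets with uncountably many equilibria, which use discontinuous strategies and have different price distributions. (JEL C72, D44)

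KEYWORDS: Continuous double auction; Bayesian Nash equilibrium; gains from trade; price of anarchy; multiple equilibria.

## 1 Introduction

Since the experiments of Smith (1962), the continuous double auction (CDA) has had the reputation of producing nearly competitive outcomes. It is hard to confront this reputation with equilibrium theory, because few versions of the CDA can be solved.

One that can be solved is the game of Ruijgrok (2012). Traders fix a bid or an ask in advance and are called in random order, and the auction stops at the first transaction. For linear supply and demand, Ruijgrok finds at most one Bayesian Nash equilibrium (BNE) in differentiable, strictly increasing strategies. He also finds that its total expected profit $P$ equals the profit $P^c$ obtained when all traders who can afford it quote the competitive price. He asks whether these properties survive for nonlinear supply and demand, and whether there are equilibria outside his class of strategies.

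This paper determines how much of the welfare property survives. In every market and for every BNE in which the lowest ask is below the highest bid,
$$P>\tfrac13P^c .$$
There are smooth markets which have such a BNE, and in which all of them have $P/P^c$ arbitrarily close to $1/3$. In other markets the ratio is arbitrarily large.

The worst case has a simple description. A few sellers have cost $0$ and equally few buyers have value $1$. The other sellers have cost $2/3$ and the other buyers have value $1/3$. At the competitive price only the rare types trade, and the profit is $1$. In equilibrium, the first rare trader to appear deals with a common one, and the profit is $1/3$. A rare seller gains nothing by holding out for $2/3$, because she receives it only if the next rare trader is a buyer.

The distribution of transaction prices in this example has a gap. We will show that small gaps can be inserted in an almost linear market, each in either of two positions. This produces uncountably many equilibria.

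The closest earlier work, apart from Ruijgrok's, concerns the bilateral $k$-double auction of Chatterjee and Samuelson (1983). That game has large families of equilibria, some of which are almost worthless (Satterthwaite and Williams, 1989; Leininger, Linhart and Radner, 1989). Liu, Qin, Ren and Wang (2026) prove that the optimal bilateral mechanism obtains half of the first-best gains from trade, and Liu, Qin and Wang (2026) extend this to matching markets. Those results concern a mechanism tailored to the distribution of valuations and use a different benchmark. Roughgarden, Syrgkanis and Tardos (2017) list worst-case equilibrium bounds for double auctions as an understudied topic. That extramarginal traders cause losses by displacing intramarginal ones is known from Gode and Sunder (1997).

We use the payoff formulas of Ruijgrok (2012) and the information-rent identity of Myerson and Satterthwaite (1983). Weighting surplus against rents is standard in that tradition. The integral conditions in section 5 are analogous to the ironing conditions of Myerson (1981).

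Section 2 recalls the game and section 3 derives properties of all its equilibria. The lower bound is proved in section 4. Section 5 gives a method for constructing equilibria, which is applied to welfare in section 6 and to uniqueness in section 7. Section 8 concludes. Two longer calculations are in the appendices.

## 2 The model

A *market* is a pair of continuously differentiable functions $S,D:[0,1]\to[0,1]$, with $S$ strictly increasing, $D$ strictly decreasing, and $S(q^*)=D(q^*)$ for some $q^*\in(0,1)$. The seller of *rank* $q$ has cost $S(q)$ and asks $a(q)$. The buyer of rank $q$ has value $D(q)$ and bids $b(q)$. The profiles $a,b:[0,1]\to[0,1]$ need only be measurable.

At each step a fair coin selects a side, and a uniformly drawn trader from that side submits a quote. Among equal quotes the earliest has priority. As soon as the best bid is at least the best ask, their holders trade at the earlier of the two quotes and the game ends.

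Let $a_-$ be the essential infimum of the asks and $b_+$ the essential supremum of the bids. Following Ruijgrok, **we only consider profiles with $a_-<b_+$**, so that a transaction occurs with probability one.

Write $A(x)=\Pr(\text{ask}<x)$ and $B(x)=\Pr(\text{bid}>x)$. Let $\bar A,\bar B$ be the same probabilities with weak inequalities, and put
$$\gamma_1=\frac1{(\bar A+B)(\bar A+\bar B)},\qquad \gamma_2=\frac1{(\bar A+\bar B)(A+\bar B)} .$$
These functions are bounded, since $a_-<b_+$. By Ruijgrok (2012, section 3), the payoffs from quoting $x$, for a buyer of value $M$ and a seller of cost $m$, are
$$\pi_b(x,M)=(M-x)\bar A(x)\gamma_1(x)+\int_{[0,x]}(M-z)\gamma_2(z)\,dA(z),\tag{1}$$
$$\pi_a(x,m)=(x-m)\bar B(x)\gamma_2(x)+\int_{[x,1]}(z-m)\gamma_1(z)\,|dB(z)| .\tag{2}$$
Here $dA$ and $|dB|$ are the distributions of the asks and the bids. A BNE is a pair of profiles in which every trader's quote maximizes his or her payoff.

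Let $U_b(q),U_a(q)$ be the payoffs of the traders of rank $q$. Let $Q_b=\partial\pi_b/\partial M$ and $Q_a=-\partial\pi_a/\partial m$. Then $w_b(q)=Q_b(b(q))$ and $w_a(q)=Q_a(a(q))$ are the probability densities of the ranks of the successful buyer and seller. The price cancels from the sum of their profits, so the total expected profit is
$$P=\int_0^1(U_b+U_a)\,dq=\int_0^1(w_bD-w_aS)\,dq.\tag{3}$$
Under competitive behaviour both ranks are uniform on $[0,q^*]$, which gives
$$P^c=\frac1{q^*}\int_0^{q^*}(D-S)\,dq .$$

Replacing each price and valuation $p$ by $1-p$ interchanges buyers and sellers. We therefore often give an argument for one side only.

## 3 Expected payoffs in equilibrium

**Lemma 1.** *Every BNE has the following properties.*

1. *The bids have no atom in $(a_-,1]$ and the asks have no atom in $[0,b_+)$.*
2. *$S(A(x))\le x\le D(B(x))$ for $a_-<x<b_+$.*
3. *The densities $w_a,w_b$ are nonincreasing, $U_0:=U_a(1)+U_b(1)\ge0$, and*
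$$P=U_0+\int_0^1q\,\big(w_b|D'|+w_aS'\big)\,dq.\tag{4}$$

**Proof:** By (1), $\pi_b(M,M)\ge0$, and $\pi_b(x,M)<\pi_b(M,M)$ if $x>\max(M,a_-)$. So equilibrium payoffs are nonnegative, and a buyer who bids above $a_-$ bids at most his value. For $x\in(a_-,b_+)$, a fraction at least $B(x)$ of the buyers therefore have value above $x$. This gives part 2.

Suppose the bids have an atom at $p>a_-$. The buyers bidding $p$ have distinct values, so one of them has $M>p$. As $x\downarrow p$, his gain from bidding $x$ tends to
$$(M-p)\bar A(p)\big[(\bar A(p)+B(p))^{-2}-\gamma_1(p)\big]>0 .$$
This proves part 1.

The equilibrium payoff is a convex Lipschitz function of $M$, with subgradient $w_b(q)$ at $M=D(q)$. Hence $w_b$ is nonincreasing and $U_b(q)=U_b(1)+\int_q^1w_b|D'|$. Integrating over $q$ and adding the sellers gives (4). ∎

Put $r=A+B$ and $T=A/r$. By Lemma 1, $A$ and $B$ are continuous on $[a_-,b_+]$, where $T$ rises continuously from $0$ to $1$. As in Ruijgrok (2012, section 4), $T$ is the distribution function of the transaction price. Since $d(A/r^2)+dA/r^2=2\,dT/r$, the payoffs become
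$$\pi_b(x,M)=\int_0^x\frac{2(M-z)\,dT-T\,dz}{r},\qquad
\pi_a(x,m)=\int_x^1\frac{2(z-m)\,dT-(1-T)\,dz}{r},\tag{5}$$
for $x<b_+$ and $x>a_-$, respectively. For any profiles without atoms, in equilibrium or not, (5) holds for all $x$.

Because $A$ and $B$ are monotone in opposite directions, both are constant on each level set of $T$ in $[a_-,b_+]$. So we can write $A=\alpha(T)$ and $B=\beta(T)$ there. The functions $\alpha,\beta$ are continuous, $\alpha$ is nondecreasing, $\beta$ is nonincreasing, and
$$\frac{t}{\alpha(t)}=\frac{1-t}{\beta(t)}=\frac1{\alpha(t)+\beta(t)},\qquad 0<t<1.\tag{6}$$

**Lemma 2.** *Let $0<t<1$. In a BNE, up to null sets, the buyers with $T(b(q))>t$ are those with $q<\beta(t)$, and the sellers with $T(a(q))<t$ are those with $q<\alpha(t)$. For almost every $q$,*
$$w_b(q)=\int_0^1 2(1-t)\frac{\mathbf 1[q<\beta(t)]}{\beta(t)}\,dt,\qquad
w_a(q)=\int_0^1 2t\,\frac{\mathbf 1[q<\alpha(t)]}{\alpha(t)}\,dt.\tag{7}$$

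**Proof:** Almost every buyer bids below $b_+$. For these buyers (5) gives
$$w_b(q)=\int_0^{T(b(q))}\frac{2\,dt}{\alpha(t)+\beta(t)} .$$
Since $w_b$ is nonincreasing, so is $T(b(q))$. The set where $T(b(q))>t$ has measure $\beta(t)$, and therefore agrees with $[0,\beta(t))$ up to a null set. Now use (6) and Fubini's theorem. ∎

## 4 Comparison of the BNE and competitive behaviour

**Theorem 1.** *In every market, every BNE satisfies $P>P^c/3$.*

**Proof:** Let $q_0=\alpha(1/2)=\beta(1/2)$. Lemma 1.2, applied at a median transaction price, gives $S(q_0)\le D(q_0)$. Hence $0<q_0\le q^*$.

Let $W_b(q)=\int_0^qw_b$ and $W_a(q)=\int_0^qw_a$. Integrate (3) by parts and add twice (4):
$$3P\ge D(1)-S(1)+\int_0^1(W_b+2qw_b)|D'|\,dq+\int_0^1(W_a+2qw_a)S'\,dq.\tag{8}$$
We claim that almost everywhere
$$W_b(q)+2qw_b(q)\ge\min(1,q/q_0),\tag{9}$$
with strict inequality for $0<q<q_0$. By (7), the left side equals
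$$\int_0^12(1-t)\,h\!\left(\frac q{\beta(t)}\right)dt,\qquad
h(z)=\begin{cases}3z,&z<1,\\ 1,&z\ge1.\end{cases}$$

First let $0<q<q_0$. For $t<1/2$ we have $\beta(t)>q$ and $(1-t)/\beta(t)=t/\alpha(t)\ge t/q_0$. These $t$ contribute at least $3q/(4q_0)$. For $t>1/2$ we have $\beta(t)\le q_0$, so $h(q/\beta(t))>q/q_0$. These $t$ contribute more than $q/(4q_0)$.

Next let $q\ge q_0$. Then $\{t:\beta(t)>q\}=[0,s)$ for some $s\le1/2$. If $s=0$, the integral is $1$. Otherwise $\beta(s)=q$, and $\alpha(t)\le\alpha(s)=qs/(1-s)$ for $t<s$. The integral is then
$$3q\int_0^s\frac{2t}{\alpha(t)}\,dt+(1-s)^2\ \ge\ 3s(1-s)+(1-s)^2=1+s(1-2s)\ \ge\ 1 .$$

This proves (9), and the same bound holds for the sellers. Substituting in (8) and integrating by parts again,
$$3P>\frac1{q_0}\int_0^{q_0}(D-S)\,dq\ge P^c,$$
because $D-S$ is decreasing and $q_0\le q^*$. ∎

Equations (3) and (4) also explain the equality in the linear case. Let $S(q)=s+c_1q^k$ and $D(q)=d-c_2q^k$, with $k\ge1$. Then $qS'=k(S-s)$ and $q|D'|=k(d-D)$, so $P=U_0+k(d-s-P)$. Since $P^c=k(d-s)/(k+1)$, we find
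$$P=P^c+\frac{U_0}{k+1}.$$
In these markets, $P=P^c$ for every BNE in which the traders of rank $1$ earn nothing.

## 5 Construction of Bayesian Nash equilibria

We now start from Lipschitz functions $A,B$ on $[0,1]$, where $A$ is nondecreasing from $0$ to $1$, $B$ is nonincreasing from $1$ to $0$, and $r=A+B>0$. Put $M(x)=D(B(x))$ and $m(x)=S(A(x))$, and define
$$G_b(x)=\int_0^x\frac{T\,dz-2(M(z)-z)\,dT}{r},\qquad
G_a(x)=\int_0^x\frac{2(z-m(z))\,dT-(1-T)\,dz}{r}.$$

**Lemma 3.** *Suppose that for every $q$ the set $B^{-1}(q)$ contains a global minimum point $b(q)$ of $G_b$, and $A^{-1}(q)$ contains a global minimum point $a(q)$ of $G_a$. Then $(a,b)$ is a BNE.*

**Proof:** The profiles are monotone and generate $A$ and $B$. Continuity and $r>0$ give $a_-<b_+$. By (5),
$$\pi_b(x,D(q))=\int_0^x\frac{2\,(D(q)-D(B(z)))}{r(z)}\,dT(z)-G_b(x).$$
The integrand is positive to the left of $B^{-1}(q)$, zero on it, and negative to the right. So $b(q)$ maximizes both terms. The sellers are treated in the same way. ∎

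On $[0,a_-]$, $G_b$ is constant and $G_a$ decreases. On $[b_+,1]$, $G_a$ is constant and $G_b$ increases. It is therefore enough to construct $A,B$ and check the lemma on $[a_-,b_+]$. Any monotone Lipschitz extension will do.

### 5.1 Blocks and gaps

Introduce $y=x-(1-T)M-Tm$. The definitions give
$$B\,dG_b+A\,dG_a=2y\,dT.\tag{10}$$
We use four kinds of price interval.

* On a *mixed interval*, both first order conditions $T\,dx=2(M-x)\,dT$ and $(1-T)\,dx=2(x-m)\,dT$ hold. Then $G_a$ and $G_b$ are constant.
* On a *bid block*, $A$ is constant and $T\,dx=2(M-x)\,dT$. Then $G_b$ is constant, and differentiation shows that
$$d(T^2y)=T^2\,[\,3(M-m)\,dT-(1-T)\,dM\,].\tag{11}$$
* On an *ask block*, $B$ is constant and $(1-T)\,dx=2(x-m)\,dT$. Then $G_a$ is constant and
$$d((1-T)^2y)=(1-T)^2\,[\,3(M-m)\,dT-T\,dm\,].\tag{12}$$
* On a *gap*, both $A$ and $B$ are constant. If the gap has length $J$ and $T=c$ on it, then $G_a$ falls by $c(1-c)J/A$ and $G_b$ rises by $c(1-c)J/B$.

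A *split* is a bid block, followed by a gap, followed by an ask block. Let $\Lambda_-=2\int y\,dT$ over the bid block and $\Lambda_+=-2\int y\,dT$ over the ask block. We call the split *balanced* if
$$\Lambda_-=\Lambda_+=c(1-c)J,\tag{13}$$
and if $\int y\,dT$ is nonnegative over every initial part of the bid block and nonpositive over every final part of the ask block.

By (10), each of $G_a,G_b$ takes the same value at the two ends of a balanced split and is no smaller in between. Moreover, $G_a$ has that value throughout the ask block, and $G_b$ throughout the bid block. So a chain of mixed intervals and balanced splits satisfies Lemma 3.

## 6 Markets with extreme profits

### 6.1 The constant one third is sharp

**Theorem 2.** *For every $\eta>0$ there is a market with $C^\infty$ supply and demand functions which has a BNE, and in which every BNE satisfies $P<(1/3+\eta)P^c$.*

**Proof:** Fix a $C^\infty$ nondecreasing function $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For small $\varepsilon$, $0<\delta\le\varepsilon^2$ and $\ell\in[0.3,0.4]$, take
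$$S(q)=\delta q+(1-\ell)\,\chi\!\left(\frac{q-\varepsilon}{\delta}\right),\qquad D(q)=1-S(q).\tag{14}$$

We construct a BNE with the symmetry $A(1-x)=B(x)$. Put $t_0=\varepsilon/(1+\varepsilon)$. The lower half consists of

* an ask block with $(A,B)=(T/(1-T),\,1)$, for $0\le T\le t_0$;
* a bid block with $(A,B)=(\varepsilon,\ \varepsilon(1-T)/T)$, for $t_0\le T\le1/2$.

The price $x(T)$ is determined by the linear differential equations of the blocks and the condition $y=0$ at $T=t_0$. These blocks are followed by a gap of length $J=1-2x(1/2)$, and then by their mirror images.

Fix $\varepsilon$ and let $\delta\to0$. Uniformly in $\ell$ and $T$,
$$x\to\frac{\ell(1-t_0)^3}{(1-T)^2}\ \text{ on the ask block},\qquad
x\to\ell\Big(1-\frac{t_0^3}{T^2}\Big)\ \text{ on the bid block}.$$
For small $\delta$ we thus have $x>m\ge 0$ on the first block and $x<M$ on the second, so $dx/dT>0$ on both. By bounded convergence,
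$$\Lambda_-\to\ell\big(\tfrac14-3t_0^2+4t_0^3\big)>0,\qquad
4\Lambda_--J\to\ell\,(3-12t_0^2+8t_0^3)-1.\tag{15}$$
The last expression changes sign on $[0.3,0.4]$. Hence we can choose $\delta$ and $\ell$ as functions of $\varepsilon$ so that $J=4\Lambda_->0$, and $\ell\to1/3$ as $\varepsilon\to0$. By symmetry, the central split satisfies (13).

We check the sign conditions, taking $\delta$ sufficiently small for each $\varepsilon$. On the part of the bid block where $B\ge\varepsilon+\delta$ we have $dM/dT\le\delta\varepsilon/t_0^2$, so (11) gives $y\ge0$. On the remaining part $y$ is bounded, and the length of its $T$-interval tends to zero with $\delta$. By (15), all initial integrals of $y\,dT$ are nonnegative. So the central split is balanced.

On the first ask block, $dm/dT=\delta/(1-T)^2$, and (12) gives $y\le0$. Thus $G_b$ is nonincreasing on this block, on which $B=1$, and attains its minimum at the right end. The last block is its mirror image. Lemma 3 now gives a BNE.

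Since $\varepsilon<q^*<\varepsilon+\delta$, we have $P^c\to1$ as $\varepsilon\to0$. Appendix A shows that $\limsup P\le1/3$ for any choice of equilibria in these markets. ∎

In this equilibrium some sellers ask less than the lowest bid. Ruijgrok (2012, proof of Lemma 2.2) argues that such a seller is certain to win and should raise her ask. However, she can still be undercut before the first buyer appears. The payoff (2) includes this possibility, and we have used only the payoffs.

### 6.2 There is no upper bound

**Theorem 3.** *The ratio $P/P^c$ is unbounded, even among BNE with continuous, strictly monotone strategies for which $[a_-,b_+]$ is a single mixed interval.*

**Proof:** Take
$$S(q)=\varepsilon\big(\varepsilon+(1-\varepsilon)q\big)^3,\qquad
D(q)=\Big(1-\frac{1-\varepsilon}{\varepsilon}\,q\Big)^3\ \text{ for } q\le\varepsilon .$$
Extend $D$ to a strictly decreasing $C^1$ function with $D(1)>\varepsilon^3/2$. For $\varepsilon\le r\le1$, set
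$$x=\varepsilon r^2,\qquad A=\frac{r-\varepsilon}{1-\varepsilon},\qquad B=\frac{\varepsilon(1-r)}{1-\varepsilon},$$
and extend $B$ linearly to $B(0)=1$. Then $A+B=r$, $M=r^3$, $m=\varepsilon r^3$ and $dT/dr=\varepsilon/((1-\varepsilon)r^2)$. Substitution verifies both first order conditions, so this is a BNE.

Only buyers of rank at most $\varepsilon$ trade, $w_b$ is nonincreasing, and $S\le\varepsilon$. Therefore
$$P\ge\frac1\varepsilon\int_0^\varepsilon D\,dq-\varepsilon\ge\frac14-\varepsilon .$$
On the other hand, $S(q^*)>\varepsilon^3/2$ gives $q^*\ge(\varepsilon^2/2)^{1/3}-\varepsilon$. Hence $P^c\le\varepsilon/q^*+\varepsilon^3=O(\varepsilon^{1/3})$. ∎

Here the competitive price admits many buyers with almost nothing to gain, whereas strategic bidding excludes them.

## 7 Almost linear supply and demand functions

Multiple equilibria cannot be found by solving the first order conditions alone. If $[a_-,b_+]$ is one mixed interval, then $x$ is a $C^1$ function of $t=T$ with
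$$x'=2\big[D((1-t)r)-S(tr)\big],\qquad x=(1-t)D((1-t)r)+tS(tr).$$
Suppose two solutions are such that $x_1-x_2$ has a positive maximum. At an interior maximum the first equation gives $r_1=r_2$, and the second then gives $x_1=x_2$. The endpoints are excluded because $x'(0)=2(x(0)-S(0))$ and $x'(1)=2(D(0)-x(1))$. So every market has at most one such solution. With gaps, the situation is different.

**Theorem 4.** *Every $C^1$-neighbourhood of the market $S(q)=q$, $D(q)=1-q$ contains a market with uncountably many BNE, no two of which have the same distribution of transaction prices. For every $n$, it also contains a $C^\infty$ market with at least $n$ such BNE.*

**Proof:** Choose a $C^\infty$ function $f$ with compact support in $(1,8)$ such that, for both $(u,v)=(2,6)$ and $(u,v)=(3,7)$,
$$\begin{gathered}f(u)=f(v)=0,\qquad f'(u)>0>f'(v),\\
\int_u^zf>0\ \ (u<z\le v),\qquad\int_z^vf>0\ \ (u\le z<v).\end{gathered}\tag{16}$$
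For instance, let $f$ be positive exactly on $(2,2.5)$, $(3,6)$ and $(6.5,7)$, with simple zeros at $2,3,6,7$. Make the total area of its negative part smaller than the area of each positive hump.

Put $\varepsilon_j=8^{-j}$ and $z_j(s)=(s-\frac12)/\varepsilon_j$. For a large integer $N$, define
$$X(s)=\frac14+\frac s2-\sum_{j\ge N}j\varepsilon_j^3\int_{-\infty}^{z_j(s)}f,\qquad
\zeta(s)=\sum_{j\ge N}12\,\varepsilon_j^2\,\chi(z_j(s)-4),$$
$$\hat M=X+\zeta+\frac s2X',\qquad \hat m=X+\zeta-\frac{1-s}2X',$$
and take
$$S(q)=\hat m(4q/3),\qquad D(q)=\hat M(1-4q/3).$$

The $j$-th terms vary only in the *window* $1<z_j<8$, and the windows are disjoint. In the $j$-th window, $X''=-j\varepsilon_jf'(z_j)$ and $\zeta'=O(\varepsilon_j)$. Hence $S$ and $D$ are $C^1$, and they tend to $q$ and $1-q$ in $C^1$ as $N\to\infty$. Their common range is $[0,D(0)]$, with $D(0)\to1$. At the end we divide all valuations and prices by $D(0)$, which preserves equilibria.

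Consider the curve
$$A=\tfrac34s,\qquad B=\tfrac34(1-s),\qquad x=X(s)+\zeta(s),\qquad 0\le s\le1.\tag{17}$$
Along it, $T=s$, $M=\hat M(s)$, $m=\hat m(s)$ and $y=0$. Both first order conditions hold wherever $\zeta'=0$. They can therefore fail only where $4\le z_j\le5$ for some $j$.

Appendix B proves the following for all large $j$. The part $u\le z_j\le v$ of the curve (17) can be replaced by a balanced split with the same endpoints, both for some $(u,v)=(2,6)+o(1)$ and for some $(u,v)=(3,7)+o(1)$. The functions $A,B$ in these splits are Lipschitz uniformly in $j$, and the gap lies at the level $T=c$ with $z_j(c)=(u+v)/2+o(1)$.

Take $N$ large and choose one of the two splits in each window. Either choice removes the part $4\le z_j\le5$. The resulting $A,B$ are Lipschitz. The derivatives of $G_a,G_b$ vanish almost everywhere on $[a_-,b_+]$ outside the splits, and integrate to zero over each split. So Lemma 3 applies and gives a BNE.

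In window $j$, the price distribution has exactly one gap, at $z_j(c)=4+o(1)$ or at $z_j(c)=5+o(1)$ according to the choice made. Different sequences of choices therefore give different price distributions, and there are uncountably many sequences. Keeping only $n$ terms in the sums gives a $C^\infty$ market with at least $2^n$ equilibria. ∎

## 8 Conclusion

Over all markets, the ratio of equilibrium profit to competitive profit has infimum exactly $1/3$ and no finite supremum. Selecting the best equilibrium of each market does not change the infimum. The equality found for linear markets follows from the information-rent identity, and extends to power functions with a common exponent when the weakest traders earn nothing.

Uniqueness among all equilibria does not hold on any $C^1$-neighbourhood of the uniform market. Both this failure and our worst case for welfare involve gaps in the price distribution, which the first order conditions do not detect.

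We have not determined the best lower bound for equilibria with continuous strategies. It also remains to be seen whether a bound like Theorem 1 holds with finitely many traders, or when several items are auctioned in succession.

## Appendix A. Total profit in the markets (14)

Choose any BNE for each $\varepsilon$, and let $\varepsilon\to0$. Call a trader *strong* if $q\le\varepsilon$. Strong buyers have value $1-o(1)$ and strong sellers have cost $o(1)$. For $q\ge\varepsilon+\delta$, values are $1/3+o(1)$ and costs are $2/3+o(1)$.

**Step 1: $U_0\to0$.** Let $0<t<1$ and $\beta(t)>1/2$. Lemma 1.2 gives $S(\alpha(t))\le D(\beta(t))\le\ell$, so $\alpha(t)\le2\varepsilon$ and $t\le4\varepsilon$. By (7) and monotonicity, $U_b(1)\le w_b(1)\le16\varepsilon$. The same holds for $U_a(1)$.

For $x\in(a_-,b_+)$, the buyer of rank $1$ could bid $x$, so (1) gives $U_b(1)\ge(D(1)-x)T(x)^2$. Similarly, $U_a(1)\ge(x-S(1))(1-T(x))^2$. Therefore
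$$\tfrac13-o(1)\le x\le\tfrac23+o(1)\quad\text{whenever $T(x)$ stays away from $0$ and $1$.}\tag{18}$$

**Step 2: $q_0/\varepsilon\to1$.** We know that $q_0\le q^*\le\varepsilon+\varepsilon^2$. Comparing (3) with (4) and using (7),
$$U_0=\int_0^1\big[w_b\,(qD)'-w_a\,(qS)'\big]dq=\int_0^12\big[(1-t)D(\beta(t))-tS(\alpha(t))\big]dt .$$
Suppose $q_0/\varepsilon$ stays below a constant less than $1$ along a subsequence. For $t\le1/2$ we have $\beta(t)\le q_0(1-t)/t$. So there is a fixed $\theta>1/2$ such that $\beta\le\varepsilon$ on $[1-\theta,1]$ and, symmetrically, $\alpha\le\varepsilon$ on $[0,\theta]$. Then
$$\liminf U_0\ge\tfrac13+\tfrac23\theta^2-\tfrac23(1-\theta^2)=\tfrac13(4\theta^2-1)>0,$$
contradicting step 1.

**Step 3: $\alpha(t)/\varepsilon\to1$ for $0<t\le1/2$.** By Helly's selection theorem, it suffices to consider a subsequence along which $\alpha/\varepsilon$ converges pointwise to some $g$ on $(0,1/2]$. The function $g$ is nondecreasing, $g(t)(1-t)/t$ is nonincreasing, and $g(1/2)=1$. Hence $g$ is positive and continuous.

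Suppose $g\not\equiv1$, and let $t^*\in(0,1/2]$ be the least $t$ with $g(t)=1$. By Lemma 2, for each $t<t^*$ and small $\varepsilon$ there are strong sellers whose asks satisfy $t\le T(x)<t^*$. We can therefore choose strong sellers, with costs $m\to0$ and asks $x$, such that $T(x)\to t^*$ and $A(x)/\varepsilon\to1$. Passing to a subsequence, $x\to x^*$.

Fix $t'\in(0,t^*)$ and choose $x'$ with $T(x')=t'$. Replacing $z$ by $x'$ in the part of the integral (2) over $[x',x)$ gives
$$0\ge\pi_a(x',m)-\pi_a(x,m)\ge(x'-m)\big(Q_a(x')-Q_a(x)\big)-(x-x')\frac{B(x)}{r(x)^2}.$$
By (5) and (6), this says
$$(x'-m)\int_{t'}^{T(x)}\frac{2t}{\alpha(t)}\,dt\le(x-x')\,\frac{T(x)(1-T(x))}{A(x)} .$$
Multiply by $\varepsilon$, let $\varepsilon\to0$ using (18), and then let $t'\to0$. We obtain
$$\Big(x^*-\frac13\Big)t^*(1-t^*)\ge\frac13\int_0^{t^*}\frac{2t}{g(t)}\,dt>\frac{(t^*)^2}3,
\qquad\text{so}\qquad x^*>\frac1{3(1-t^*)} .$$

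If $t^*=1/2$, this contradicts (18). If $t^*<1/2$, then $B(x)/\varepsilon\to(1-t^*)/t^*>1$. Lemma 1.2 then gives $x\le D(B(x))\to1/3$, again a contradiction.

**Step 4.** By (7),
$$\int_0^1w_bD\,dq=\int_0^12(1-t)\left(\frac1{\beta(t)}\int_0^{\beta(t)}D\,dq\right)dt .$$
For $t<1/2$, step 3 gives $\beta(t)/\varepsilon\to(1-t)/t$, so the inner average tends to $\frac13+\frac23\cdot\frac{t}{1-t}$. For $t>1/2$ it is at most $1$. Hence
$$\limsup\int_0^1w_bD\,dq\le\tfrac14+\tfrac16+\tfrac14=\tfrac23 .$$
Applying this to the mirror images of the equilibria gives $\liminf\int w_aS\,dq\ge1/3$. By (3), $\limsup P\le1/3$.

## Appendix B. The splits in Theorem 4

Fix a window and write $\varepsilon=\varepsilon_j$ and $z=z_j(s)$. Let $(u,v)$ lie in a small closed neighbourhood of $(2,6)$ or $(3,7)$. Put $s_1=\frac12+\varepsilon u$ and $s_2=\frac12+\varepsilon v$. All estimates are for $j\to\infty$, are uniform in $(u,v)$, and do not depend on $N$.

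We parametrize each block by $s\in[s_1,s_2]$:

| | $A$ | $B$ | $T$ | $M$ | $m$ |
|---|---|---|---|---|---|
| bid block | $\frac34s_1$ | $\frac34(1-s)$ | $\frac{s_1}{1+s_1-s}$ | $\hat M(s)$ | $\hat m(s_1)$ |
| ask block | $\frac34s$ | $\frac34(1-s_2)$ | $\frac{s}{1+s-s_2}$ | $\hat M(s_2)$ | $\hat m(s)$ |

Prices are determined by the block equations, with $y=0$ at the start of the bid block and at the end of the ask block. The endpoints then agree with (17). The blocks meet at $T=c=s_1/(1+s_1-s_2)$, so $z_j(c)=(u+v)/2+o(1)$. Let $J$ be the first price of the ask block minus the last price of the bid block. We will solve (13) for $(u,v)$.

**The first equation.** On both blocks, $dT/ds=\frac12+O(\varepsilon)$ and $M-m=\frac14+O(\varepsilon)$. Also,
$$\hat M'=\tfrac34-\tfrac14j\varepsilon f'(z)+O(\varepsilon),\qquad
\hat m'=\tfrac34+\tfrac14j\varepsilon f'(z)+O(\varepsilon).$$
The leading terms in (11) and (12) cancel. It follows that $y=O(j\varepsilon^2)$ and $dy/ds=\pm\frac18j\varepsilon f'(z)+O(\varepsilon)$, with the plus sign on the bid block. Thus, uniformly together with the first derivative in $z$,
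$$\frac{8y}{j\varepsilon^2}\to
\begin{cases}f(z)-f(u)&\text{on the bid block},\\ f(v)-f(z)&\text{on the ask block}.\end{cases}\tag{19}$$
Integration gives
$$\frac{8(\Lambda_--\Lambda_+)}{j\varepsilon^3}\to(v-u)\big(f(v)-f(u)\big).\tag{20}$$

**The second equation.** The block equations imply
$$d\big(T(1-T)x\big)=\big[(1-T)M-Tm\mp y\big]\,dT,$$
with the minus sign on the bid block. Along (17), the corresponding identity is
$$d\big(t(1-t)(X+\zeta)\big)=\big[(1-t)\hat M-t\hat m+t(1-t)\zeta'\big]\,dt .$$
Integrate both between their common endpoints, including the contribution $c(1-c)J$ of the gap. For $F=\frac12(\Lambda_-+\Lambda_+)-c(1-c)J$, this gives the exact formula
$$F=\int_{s_1}^{s_2}\big[(1-t)(M-\hat M(t))+t(\hat m(t)-m)\big]dt-\int_{s_1}^{s_2}t(1-t)\zeta'\,dt,\tag{21}$$
where $M,m$ are evaluated on the split at $T=t$.

At that point $r=\frac34\max\big(\frac{s_1}t,\frac{1-s_2}{1-t}\big)$, so
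$$\tfrac34-r=\big(\tfrac32+o(1)\big)\min(t-s_1,\,s_2-t).$$
In the window, $S'$ and $-D'$ are $1+o(1)$. Hence
$$M-\hat M(t)=(1+o(1))(1-t)\big(\tfrac34-r\big),\qquad \hat m(t)-m=(1+o(1))\,t\big(\tfrac34-r\big).$$
The first integral in (21) is therefore $(\frac3{16}+o(1))(s_2-s_1)^2$. The second is $(3+o(1))\varepsilon^2$, because $\zeta$ rises by $12\varepsilon^2$. So
$$\frac{16F}{3\varepsilon^2}\to(v-u)^2-16.\tag{22}$$

**Solving the equations.** The left sides of (20) and (22) are continuous in $(u,v)$. The limiting map vanishes at $(2,6)$ and at $(3,7)$. At each of these points its Jacobian determinant is $32(f'(v)-f'(u))\ne0$. By stability of the Brouwer degree under uniform convergence, for large $j$ the equations $\Lambda_-=\Lambda_+$ and $F=0$ have solutions converging to each point. These equations are equivalent to (13).

It remains to check the signs at these solutions. By (19) and $f'(u)>0$, the function $y$ is nonnegative on an initial $z$-interval of the bid block whose length does not depend on $j$. Beyond that interval, the initial integrals of $y\,dT$ are positive for large $j$, by (16) and (19). In the same way, the final integrals over the ask block are nonpositive. In particular $\Lambda_->0$, so $J>0$.

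Finally, $dx/dT=\frac12+o(1)$ on both blocks. Prices therefore increase along the blocks, and $A,B$ are Lipschitz functions of the price, uniformly in $j$. Both splits are balanced, as required.
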